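# The Price of Polling Neighbors of Unknown Importance: An h-Index Law for Convex Optimization on a Star

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what a node loses by selecting its communication neighbors from their earlier messages, instead of letting them decide when to transmit. A hub with a 1-strongly convex loss has $N$ neighbors with convex losses. Each loss is accessible only through a value, gradient and proximal oracle, and no node knows its smoothness constant $L_j$. Let $A=\sum_j(1+\sqrt{L_j})$, and let $h$ be the largest integer such that $h$ of the numbers $\sqrt{L_j}$ are at least $h$. We prove that, in sufficiently high dimension, every randomized polling scheme needs $\Omega(A+Nh)$ uploads to reach a small constant accuracy, even with messages of unlimited size. We give a polling scheme that matches this bound up to logarithmic factors. If the neighbors hear the hub's broadcasts and trigger their own uploads, then $O(A\log(2/\epsilon))$ transmissions suffice for accuracy $\epsilon$, and $\Omega(A)$ are necessary. The gap between the two mechanisms reaches order $\sqrt N$. In the same oracle model, a finite sum of which only the total smoothness $L\ge1$ is known has complexity $NL^{1/3}+\sqrt{NL}$ up to logarithmic factors, in place of the familiar $N+\sqrt{NL}$.

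## I. Introduction

In a network of battery-powered devices every transmission consumes energy, and the devices seldom matter equally to the common task. A node with many neighbors would therefore like to hear often from the important ones and rarely from the rest. We study this question for
$$\min_{x\in\mathbb R^M}\ F(x)=f_0(x)+\sum_{j=1}^N f_j(x), \tag{1}$$
where $f_0$ belongs to a hub and $f_1,\dots,f_N$ belong to its neighbors.

There are two ways to select the transmitting neighbors. In the first, *the receiver decides*. The SCCD-ADMM algorithm of Tian et al. [1] is of this type. It derives a variance-minimizing sampling distribution in the spirit of [2]. That distribution requires the neighbors' current variables, so the algorithm substitutes the last copies it received. Sampling distributions have also been learned by bandit methods [3], [4] and from running estimates of smoothness constants [5].

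In the second, *the sender decides*, as in communication-censored ADMM [6]. The LAG method [7] has a rule of each type, and its receiver-side rule uses the smoothness constants of the senders. The two mechanisms are contrasted in [1], but the loss caused by deciding from stale information is not quantified there.

When the smoothness constants $L_j$ are known, the receiver can do very well. Normalize the strong convexity to 1 and put $L=\sum_jL_j$. Up to logarithmic factors, accelerated incremental methods need $N+\sqrt{NL}$ accesses [8], [9]. Sampling in proportion to $1+\sqrt{L_j}$ improves this to $N+\sum_j\sqrt{L_j}$ [10], [11]. The lower bounds of [9], [12] use equal constants, so they cannot show whether these weights can be learned. Work on general graphs, such as [13], [14], studies the effect of topology on edge activations or rounds. To our knowledge, the complexity with unknown constants has not been determined.

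Our proofs build on several known ideas. The update rule is a variant of the primal-dual method of [9], and our outer loop combines ideas from [15] and [16]. The hard instances use chains of functions split among nodes [17], randomly rotated chains with flat regions [12], and a wall against large queries [18]. The closest lower bound is that of Carmon et al. [19], who hide the links of a chain among $N$ functions to obtain $\Omega(N\epsilon^{-2/3})$ for minimizing their *maximum*. We apply that search mechanism to a smooth *sum*, and match the resulting bound for every list of constants.

Define
$$A=\sum_{j=1}^N\bigl(1+\sqrt{L_j}\bigr),\qquad h=\max\bigl\{k\in\mathbb Z_{\ge0}:\ \#\{j:\sqrt{L_j}\ge k\}\ge k\bigr\}.$$
Thus $h$ is the Hirsch index of the numbers $\sqrt{L_j}$. The following results hold for a star network with oracle access to the losses. The lower bounds require high dimension.

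- Every polling scheme needs $\Omega(A+Nh)$ uploads, even if it knows the sorted list of constants. No linear-span assumption is made. This limits every refinement of the neighbor selection, neighbor count and update rule of [1].
- A polling scheme that knows none of the constants attains $A+Nh$ up to logarithmic factors.
- A sender-triggered scheme that knows none of the constants uses $O(A\log(2/\epsilon))$ transmissions, with each broadcast counted once. Its dependence on $A$ is optimal.

Section II fixes the model and Section III derives the two algorithms. Section IV proves the upper and lower bounds. Section V evaluates them on examples, and Section VI lists open questions.

## II. Preliminary

### A. Network Model and Assumptions

The hub, node 0, is linked to nodes $1,\dots,N$, and there are no other links. Write $f=\sum_{j\ge1}f_j$, and let $x^*$ minimize $F$.

**Assumption 1.** The function $f_0$ is closed and 1-strongly convex, and $F(0)-F(x^*)\le1$.

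**Assumption 2.** For $j\ge1$, the function $f_j$ is convex with an $L_j$-Lipschitz gradient, where $L_j>0$. No node is told which constant belongs to which neighbor.

**Assumption 3.** A node accesses its loss only through an oracle. Given $x$ and $t>0$, the oracle returns $f_j(x)$, the gradient if it exists, and $\operatorname{prox}_{tf_j}(x)=\arg\min_u\{f_j(u)+\|u-x\|^2/(2t)\}$.

The two constants in Assumption 1 are obtained by rescaling, given the strong convexity parameter and a bound on the initial gap. The function $f_0$ may contain an $\ell_1$ regularizer. An output $\hat x$ of the hub has *accuracy* $\epsilon\in(0,1]$ if $\mathbb E\|\hat x-x^*\|^2\le\epsilon$.

For $j\ge1$, let $D_j(x,z)=f_j(x)-f_j(z)-\langle\nabla f_j(z),x-z\rangle$. We use the standard inequalities
$$\frac{\|\nabla f_j(x)-\nabla f_j(z)\|^2}{2L_j}\le D_j(x,z)\le\frac{L_j}{2}\|x-z\|^2. \tag{2}$$

### B. Traditional Selection Mechanisms

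Time is slotted and the nodes share a random seed. In each slot, a node may call its oracle once and transmit one message. A message from the hub is a *broadcast*, heard by all neighbors. A message from a neighbor is an *upload*. Queries and messages are arbitrary measurable functions of what the node has seen, including silent slots.

A general scheme of this kind is called *triggered*. A *polling* scheme is one in which the hub repeatedly names a neighbor, which makes any number of oracle calls and then uploads once. The other neighbors stay passive. This loses nothing, since their computations can be postponed until they are polled.

Our lower bounds charge only for uploads. Our algorithms send $O(1)$ vectors and scalars per message.

On a star, SCCD-ADMM without a regularizer is a polling scheme, and its local minimization is a proximal call. Reference [1] assumes that every loss is smooth and strongly convex. Our hard instances take this form once the hub's term $\frac12\|x\|^2$ is spread evenly over the nodes, and the new oracles can be simulated from the old ones.

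## III. Algorithm Derivation

Both algorithms use one update rule, whose progress is guaranteed by an inequality that each neighbor can check locally. They differ in how they find the neighbors that violate it.

### A. Update Rules

The hub stores $x$ and the sum of the vectors $g_j=\nabla f_j(z_j)$, where $z_j$ is stored at neighbor $j$. Given rates $r_j\ge2$, put $S=\sum_jr_j$ and $\rho=1/S$. Define
$$\tilde x=\operatorname{prox}_{\rho f_0}\Bigl(x-\rho\sum_jg_j\Bigr),\qquad z_j'=z_j+\frac{\tilde x-z_j}{r_j},\qquad \Delta_j=\nabla f_j(z_j')-g_j .$$
A *basic step* draws one neighbor $J$ with $\Pr(J=j)=\rho r_j$ and sets
$$x\leftarrow\tilde x-\frac{\Delta_J}{(1+\rho)r_J},\qquad z_J\leftarrow z_J'. \tag{3}$$
Only $J$ uploads. The rate $r_j$ is *adequate* for this step if
$$\|\Delta_j\|^2\le2r_j(r_j-1)D_j(z_j,z_j'). \tag{4}$$
By (2), every rate $r_j\ge1+\sqrt{L_j}$ is adequate.

### B. Let the Neighbors Decide

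A neighbor that hears $\tilde x$ can test (4) without transmitting.

**Algorithm 1 (triggered).** Set $x=z_j=0$, $r_j=2$ and $P=1$, and collect all $g_j$. While $P<2/\epsilon$, repeat:

1. The hub broadcasts $\tilde x$.
2. Every neighbor that violates (4) doubles $r_j$ and uploads an alarm. If there is an alarm, return to step 1 with the new rates.
3. Otherwise, perform (3) and set $P\leftarrow(1+\rho)P$.

Output $x$.

### C. Let the Hub Decide

A polling hub cannot afford to test every neighbor at every step. It therefore works with surrogates of known smoothness, and checks the true losses only occasionally.

The hub keeps points $w,v$, estimates $\Lambda_j$ and an integer $m\ge2$. Put $\tau=1/m$ and $y_j=\nabla f_j(w)$, and define
$$\tilde f_j(x)=\min_u\Bigl\{f_j(u)+\langle y_j,x-u\rangle+\frac{\Lambda_j}{2}\|x-u\|^2\Bigr\}.$$
This is a linear function plus a Moreau envelope. It is therefore convex and $\Lambda_j$-smooth, whatever $L_j$ is. The minimizer is $u_j=\operatorname{prox}_{f_j/\Lambda_j}(x+y_j/\Lambda_j)$, and
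$$\nabla\tilde f_j(x)=\nabla f_j(u_j)=y_j+\Lambda_j(x-u_j). \tag{5}$$
At $w$, the surrogate has the same value and gradient as $f_j$.

The subproblem is to minimize
$$H(q)=H_0(q)+\sum_j\tilde f_j\bigl((1-\tau)w+\tau q\bigr),\qquad H_0(q)=\tau f_0(q)+\frac{1-\tau}{2}\|q-v\|^2 .$$
It has the form (1), with a 1-strongly convex hub term and known constants $\tau^2\Lambda_j$.

**Algorithm 2 (polling).** Set $w=v=0$, $m=2$ and $\Lambda_j=4$. Poll all neighbors at $w$. Repeat the following *attempt*.

1. Set $\Lambda_j\leftarrow\max\{\Lambda_j,m^2\}$. Start basic steps on $H$ with all points equal to $w$ and rates $r_j=1+\tau\sqrt{\Lambda_j}$.
2. Perform $\lceil S\rceil$ further basic steps. Call the hub's current iterate $q$, and put $x=(1-\tau)w+\tau q$. Poll all neighbors for $u_j$, $f_j(u_j)$ and $\nabla f_j(u_j)$ at this $x$. Compute
$$v^+=\arg\min_{q'}\Bigl\{H_0(q')+\tau\sum_j\langle\nabla f_j(u_j),q'\rangle\Bigr\},\qquad w^+=(1-\tau)w+\tau v^+ .$$
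Repeat this step until
$$\sum_j\Lambda_j\|w^+-x\|^2\le\tau\epsilon/2. \tag{6}$$
3. Poll all neighbors at $w^+$ and test
$$D_j(w^+,u_j)\le\tfrac12D_j(w,u_j)+\tfrac12\Lambda_j\|w^+-x\|^2. \tag{7}$$
If all pass, *accept* and set $(w,v)\leftarrow(w^+,v^+)$. Otherwise *reject*, double $\Lambda_j$ for each neighbor that failed, and increase $m$ by one.

Output $v$ once the values of $\tau$ in the accepted attempts sum to at least $\ln(8/\epsilon)$.

Each rejection makes later attempts shorter. This balances the cost of discovering important neighbors against the cost of polling everyone.

## IV. Performance Analysis

We first analyze the basic step with the potential
$$\Psi=\tfrac12\|x-x^*\|^2+\sum_jD_j(z_j,x^*).$$
It does not involve the rates, so they can change without a restart.

**Lemma 1.** *If all rates are adequate, a basic step gives $\mathbb E\Psi^+\le\Psi/(1+\rho)$. If $x=z_1=\dots=z_N$, then $\Psi\le F(x)-F(x^*)$.*

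*Proof.* Put $d=\tilde x-x^*$, $e_j=g_j-\nabla f_j(x^*)$ and $e_j'=e_j+\Delta_j$. We have
$$(x-\tilde x)/\rho-\sum_jg_j\in\partial f_0(\tilde x),\qquad -\nabla f(x^*)\in\partial f_0(x^*).$$
Strong monotonicity and Young's inequality give
$$(1+\rho)\|d\|^2+\rho\sum_j\langle e_j,d\rangle\le\langle x-x^*,d\rangle\le\frac{\|x-x^*\|^2}{2(1+\rho)}+\frac{1+\rho}{2}\|d\|^2 .$$
Expanding (3) gives
$$\frac{1+\rho}{2}\mathbb E\|x^+-x^*\|^2=\frac{1+\rho}{2}\|d\|^2-\rho\sum_j\langle\Delta_j,d\rangle+\frac{\rho}{1+\rho}\sum_j\frac{\|\Delta_j\|^2}{2r_j}.$$
Combining these two displays,
$$\tfrac12\mathbb E\|x^+-x^*\|^2\le\frac{\|x-x^*\|^2}{2(1+\rho)}-\rho\sum_j\langle e_j',d\rangle+\rho\sum_j\frac{\|\Delta_j\|^2}{2r_j}. \tag{8}$$

The function $\phi_j=D_j(\cdot,x^*)$ is convex, vanishes at $x^*$, and has gradient $e_j'$ at $z_j'$. Since $d=(z_j'-x^*)+(r_j-1)(z_j'-z_j)$,
$$\langle e_j',d\rangle\ge\phi_j(z_j')+(r_j-1)\bigl[\phi_j(z_j')-\phi_j(z_j)+D_j(z_j,z_j')\bigr].$$
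The point $z_j$ moves to $z_j'$ with probability $\rho r_j$. Hence
$$\mathbb E\phi_j(z_j^+)\le(1-\rho)\phi_j(z_j)+\rho\langle e_j',d\rangle-\rho(r_j-1)D_j(z_j,z_j').$$
Sum this over $j$, add (8), and use (4) and $1-\rho\le1/(1+\rho)$. This proves the first claim.

The second claim follows from the strong convexity inequality
$$f_0(x)\ge f_0(x^*)-\langle\nabla f(x^*),x-x^*\rangle+\tfrac12\|x-x^*\|^2. \tag{9}$$
∎

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 has accuracy $\epsilon$. Every run uses $O(A\log(2/\epsilon))$ uploads and broadcasts.*

*Proof.* A rate is doubled only while $r_j<1+\sqrt{L_j}$, so always $r_j\le2(1+\sqrt{L_j})$. Thus there are at most $A$ alarms, and $\rho\ge1/(2A)$. Since $1+\rho\ge2^\rho$, there are at most $2A\log_2(2/\epsilon)+1$ basic steps. These two counts give the communication bound.

The rates of each step are fixed before $J$ is drawn. By Lemma 1, $P\Psi$ is a nonnegative supermartingale with initial value at most 1. At the bounded stopping time we have $P\ge2/\epsilon$, so $\mathbb E\|x-x^*\|^2\le2\mathbb E\Psi\le\epsilon$. ∎

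The next theorem shows that the h-index bounds the extra cost of polling.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 stops almost surely with $\|v-x^*\|^2\le\epsilon$. Its expected number of polls and oracle calls is*
$$O\bigl((A+Nh)\,\mathcal L^3\bigr),\qquad \mathcal L=\log\frac{2(N+L)}{\epsilon}.$$

*Proof.* Let $\Phi=F(w)-F(x^*)+\frac12\|v-x^*\|^2$. Initially $\Phi\le2$.

*Accepted attempts.* The affine function $\ell=\sum_j[f_j(u_j)+\langle\nabla f_j(u_j),\cdot-u_j\rangle]$ satisfies $f-\ell=\sum_jD_j(\cdot,u_j)\ge0$. By convexity of $f_0$,
$$F(w^+)\le(1-\tau)F(w)+\tau(\ell+f_0)(v^+)+\sum_j\bigl[D_j(w^+,u_j)-(1-\tau)D_j(w,u_j)\bigr].$$
By (6), (7) and $\tau\le1/2$, the last sum is at most $\tau\epsilon/4$. The point $v^+$ minimizes the 1-strongly convex function $H_0+\tau\ell$. Comparing with $x^*$ gives
$$\tau(\ell+f_0)(v^+)+\tfrac12\|v^+-x^*\|^2\le\tau F(x^*)+\tfrac{1-\tau}{2}\|v-x^*\|^2 .$$
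Therefore $\Phi^+\le(1-\tau)\Phi+\tau\epsilon/4$. It follows that $\Phi\le2$ throughout and $\Phi\le\epsilon/2$ at termination. This proves the accuracy claim.

*Rejected attempts.* By (2) and (5),
$$D_j(w^+,u_j)\le L_j\|x-u_j\|^2+L_j\|w^+-x\|^2\le\frac{2L_j^2}{\Lambda_j^2}D_j(w,u_j)+L_j\|w^+-x\|^2 .$$
So neighbor $j$ passes (7) whenever $\Lambda_j\ge2L_j$. In particular, $\Lambda_j\le\max\{m^2,4L_j\}$ at all times.

Once $m\ge2(h+1)$, only neighbors with $L_j\ge(h+1)^2$ can fail. There are at most $h$ of them, and each fails at most $\log_2(1+L)$ times. Hence
$$m\le\bar m:=2(h+1)+h\log_2(1+L).$$

There are thus $O(\bar m\mathcal L)$ attempts. The values of $\tau$ sum to at most $\ln(8/\epsilon)+1/2$ over the accepted attempts, and to at most $\ln\bar m$ over the rejected ones. In each attempt, $S\le2N+2\tau\sum_j\sqrt{L_j}$. On every run, therefore,
$$\sum_{\text{attempts}}S=O(N\bar m\mathcal L+A\mathcal L)=O\bigl((A+Nh)\mathcal L^2\bigr). \tag{10}$$

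*Length of an attempt.* We first bound the initial gap of $H$. Linearizing the surrogates at $w$ shows that, for every $q$,
$$H(w)-H(q)\le\tau\bigl[f_0(w)-f_0(q)+\langle\nabla f(w),w-q\rangle\bigr]+\tfrac{1-\tau}{2}\|w-v\|^2 .$$
Put $\delta=\nabla f(w)-\nabla f(x^*)$. By (9) at $q$ and convexity of $f$, the bracket is at most
$$\Phi+\langle\delta,w-q\rangle-\tfrac12\|q-x^*\|^2\le\Phi+\langle\delta,w-x^*\rangle+\tfrac12\|\delta\|^2\le(1+L)^2\Phi .$$
Here we used $\|\delta\|\le L\|w-x^*\|$ and $\|w-x^*\|^2\le2\Phi$. Also $\frac12\|w-v\|^2\le2\Phi$. Thus $H(w)-\min H\le4(1+L)^2$.

The rates of step 1 are always adequate for $H$. Let $q_H$ minimize $H$. By Lemma 1, after $k$ blocks of $\lceil S\rceil$ basic steps,
$$\mathbb E\|q-q_H\|^2\le8(1+L)^2\,2^{-k}.$$
Put $\beta=\tau^2\sum_j\Lambda_j\le N+L$. The map $q\mapsto v^+$ is $\beta$-Lipschitz and fixes $q_H$. So the left side of (6) equals $\beta\|v^+-q\|^2$ and is at most $(1+\beta)^3\|q-q_H\|^2$.

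By Markov's inequality, step 2 continues beyond $k$ blocks with probability at most
$$16\,\bar m\,(1+N+L)^5\,2^{-k}/\epsilon .$$
Conditionally on the past, an attempt therefore has $O(\mathcal L)$ blocks in expectation. Each block, and step 3, uses $O(S)$ polls and oracle calls. The theorem follows from (10). ∎

We now construct the hard instances. Take several *chains*, where chain $c$ has length $n_c$, and put $n=\sum_cn_c$. Choose $n$ uniformly random orthonormal vectors in $\mathbb R^M$, called *keys*, and give $n_c$ of them to chain $c$.

A chain with keys $a_1,\dots,a_{n_c}$ has a *source* and $n_c-1$ *links*, each owned by some node:
$$\text{source: }-\frac{n_c}{\sqrt n}\langle a_1,x\rangle,\qquad\quad\text{link } i:\ G\bigl(\langle a_i-a_{i+1},x\rangle-\eta\bigr)_+ .$$
Here $G=2\sqrt n$ and $\eta=1/(4n^{3/2})$. Consecutive links must have different owners.

Let $\psi_j$ be the sum of the links owned by node $j$. Define
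$$\lambda=\min_jL_j,\qquad W(x)=\tfrac\lambda2(\|x\|-2)_+^2,\qquad \mathcal E_K[\varphi](x)=\min_p\bigl\{\varphi(p)+\tfrac K2\|x-p\|^2\bigr\}.$$
The loss of node $j$ is
$$\mathcal E_{K_j}[\max\{W,\psi_j\}]+(\text{the sources it owns}), \tag{11}$$
with $\frac12\|x\|^2$ added at the hub. We require $K_j\ge8n_c^2$ whenever node $j$ owns a link of chain $c$.

The loss of neighbor $j$ is convex and $K_j$-smooth. If the neighbor owns no link, its loss is also $\lambda$-smooth, because $W$ is.

**Lemma 2.** *This instance satisfies Assumption 1. Moreover, $\|x^*\|\le3/2$, and $\langle a,x^*\rangle\ge1/(2\sqrt n)$ for every key $a$.*

*Proof.* First replace $W$ by zero. The directions of the links of one owner are orthogonal. Each link therefore becomes a function of $r=\langle a_i-a_{i+1},x\rangle-\eta$ with derivative $\min\{G,K_jr_+/2\}$. The problem separates over the chains, and its minimizer lies in the span of the keys.

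Fix a chain. Let $\xi_i$ be the coordinate of the minimizer along $a_i$, and let $t_i\ge0$ be the derivative of link $i$ there. Put $t_0=s=n_c/\sqrt n$ and $t_{n_c}=0$. Optimality gives $\xi_i=t_{i-1}-t_i$, so
$$t_{i-1}-2t_i+t_{i+1}=\xi_i-\xi_{i+1}.$$
If $t_i>0$, the right side is positive. If $t_i=0$, the left side is nonnegative. So $(t_i)$ is a convex sequence, which gives $t_i\le s<G$ and shows that $(\xi_i)$ is nonincreasing. Therefore
$$0\le\xi_i-\xi_{i+1}\le\eta+\frac{s}{4n_c^2}\le\frac1{2n_c\sqrt n}.$$

The mean of the $\xi_i$ is $1/\sqrt n$, so they all lie in $[1/(2\sqrt n),\,3/(2\sqrt n)]$. The chain contributes at most $s\xi_1-\frac12\sum_i\xi_i^2\le n_c/n$ to the initial gap. Summing over the chains bounds the gap by 1 and the norm by $3/2$.

Now restore $W$. This can only increase the objective. It changes nothing on the ball of radius 2, since the proximal map of $\psi_j$ is nonexpansive and fixes 0, and $W$ vanishes on that ball. The minimizer and the gap are therefore unchanged. ∎

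To track information, we say that a node *knows* a key according to three rules:

- The owner of a source knows the first key of its chain.
- A node that owns link $i$ and knows $a_i$ also knows $a_{i+1}$.
- A transmission passes all keys known to the sender to its recipients.

Each node thus knows an initial segment of each chain. In the *ideal execution*, every oracle call is answered using (11) with the links whose keys the caller does not know deleted.

**Lemma 3.** *Fix the chains, their owners, the parameters $K_j$ and a horizon of $Q'$ slots. For all sufficiently large $M$ and every scheme, the following holds with probability at least $0.99$. The real and ideal executions coincide up to the horizon, and if the hub outputs $\hat x$ by then while lacking $k$ keys, then $\|\hat x-x^*\|^2\ge k/(8n)$.*

*Proof.* The functions $\psi_j$ grow at most linearly. So there is $R\ge3$, independent of $M$, such that $W(p)\ge\psi_j(p)$ for all $j$ whenever $\|p\|\ge R$.

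Let $\varphi=\max\{W,\psi_j\}$, and let $\varphi'\le\varphi$ be its ideal version at some call. The value and gradient of $\mathcal E_K[\varphi']$ are determined by one proximal point of $\varphi'$ and the value of $\varphi'$ there. Its proximal map at $x$ with parameter $t$ is a fixed convex combination of $x$ and $\operatorname{prox}_{(t+1/K)\varphi'}(x)$. The added linear and quadratic terms only shift and rescale the argument. So each ideal answer is computed from at most two proximal points of $\varphi'$.

Call a point $p$ *harmless* for a node if $\|p\|\ge R$, or if $|\langle a,p\rangle|\le\eta/2$ for every key $a$ that the node does not know. At a harmless point, $\varphi(p)=\varphi'(p)$. Since $\varphi\ge\varphi'$, a harmless proximal point of $\varphi'$ is also the corresponding proximal point of $\varphi$. The real and ideal answers agree if both points are harmless.

Fix a *schedule*, which specifies who calls an oracle and who transmits in each slot, and when the hub stops. Run the ideal execution along this schedule, extending the scheme arbitrarily to histories that it would not produce. The sets of known keys are now deterministic. By induction, each node's view is a function of the seed and the keys it knows. The same is true of its proximal points and of the hub's output.

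Given the seed and these keys, any other key is uniform on the unit sphere of a subspace of dimension at least $M-n$. By the spherical cap bound, each of these points fails to be harmless with probability at most
$$2n\exp\bigl(-(M-n)\eta^2/(8R^2)\bigr).$$
There are $e^{O(NQ')}$ pairs consisting of a schedule and a point. For large $M$, all these points are harmless with probability at least $0.99$, simultaneously for all schedules. The two executions then coincide by induction on the slots. The union over schedules accounts for any information carried by silence.

Finally, apply Lemma 2 to the harmless output. If $\|\hat x\|\ge R$, its squared error is at least $9/4$. Otherwise each missing key contributes at least $\bigl(1/(2\sqrt n)-\eta/2\bigr)^2\ge1/(8n)$. ∎

We can now state the main result. Fix a list of $N$ positive constants. Call a scheme *admissible* for this list if, in every dimension and on every instance satisfying Assumptions 1–3 with these constants in some order, it has accuracy $1/200$ and expected duration at most $Q$ slots. Here $Q$ is arbitrary but independent of the dimension. The scheme may depend on the list. Algorithms 1 and 2 with $\epsilon=1/200$ are admissible for every list.

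**Theorem 3.** *Fix any list of positive constants and any admissible scheme. In all sufficiently large dimensions:*

*a) Some instance requires at least $A/32$ uploads in expectation.*

*b) If the scheme is a polling scheme, some instance requires at least $(A+Nh)/1000$ uploads in expectation.*

*Proof.* Take $Q'=\lceil100Q\rceil$. By Markov's inequality and Lemma 3, outside an event of probability $0.02$ the scheme stops within the horizon and the conclusions of Lemma 3 hold. It suffices to bound the expected number $T$ of uploads over a random instance.

*a)* Give neighbor $j$ its own chain, of length $n_j=\max\{1,\lfloor\sqrt{L_j/8}\rfloor\}$. The neighbor owns the source and the even links, and the hub owns the odd links. Set $K_j=L_j$ and $K_0=\max_jL_j$. The requirements on (11) hold, and $n=\sum_jn_j\ge A/7$.

An upload by $j$ gives the hub at most two new keys, both in chain $j$. If $T\le n/4$, the hub lacks at least $n/2$ keys, and its squared error is at least $1/16$. An error that large has probability at most $16/200$. Hence $\Pr(T>n/4)\ge0.9$, and $\mathbb ET\ge A/32$.

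*b)* Suppose first that $h\ge6$. Use one chain of length $n=\lfloor h/3\rfloor\ge h/4$, and set every $K_j=h^2$. The hub owns the source. The owners $o_1,\dots,o_{n-1}$ of the links are distinct neighbors chosen uniformly at random.

These owners have $h^2$-smooth losses, and all other neighbors have $\lambda$-smooth losses. At least $h$ constants in the list are at least $h^2$, so the instance fits the list in some order. Choose $M$ large enough for Lemma 3 to hold for every choice of owners.

Consider the ideal execution up to the horizon. *Phase $i$* starts when the hub knows exactly $a_1,\dots,a_i$, and ends when $o_i$ uploads. During this phase, every neighbor outside $\{o_1,\dots,o_i\}$ has the same ideal loss $\mathcal E_{h^2}[W]$, whether or not it owns a later link.

Condition on the keys, the seed and $o_1,\dots,o_{i-1}$. The sequence of neighbors polled until $o_i$ is found is then fixed. The owner $o_i$ is uniform over at least $2N/3$ candidates. Call a phase *short* if it ends within $N/3$ polls. Each phase is short with probability at most $1/2$.

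Let $k=\lceil n/2\rceil$. By Markov's inequality, with probability at least $1/3$, fewer than $3k/4$ of the first $k$ phases are short. On this event, one of two things happens:

- All $k$ phases end. Then $T>(k/4)(N/3)\ge Nh/96$.
- The hub knows at most $k$ keys. It then lacks at least $n/3$ keys, and its squared error is at least $1/24$.

An error of at least $1/24$ has probability at most $24/200$. Consequently,
$$\Pr(T>Nh/96)\ge\tfrac13-0.12-0.02>\tfrac16,$$
and $\mathbb ET\ge Nh/576$.

If $h<6$, then $Nh\le5A$, and part a) already gives this bound. Finally, $\max\{A/32,\,Nh/576\}\ge(A+Nh)/1000$. ∎

The hub can simulate any scheme by polling once for each oracle call of a neighbor. Part b) therefore also shows that **every admissible scheme, triggered or not, needs $\Omega(A+Nh)$ oracle calls** on some instance.

## V. Examples

The comparisons below follow from Section IV and involve no simulation.

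### A. Impact of the Importance Profile

Since $A\ge N+h^2\ge2h\sqrt N$, we always have $Nh/A\le\sqrt N/2$. Up to logarithmic factors, polling therefore loses at most a factor $\sqrt N$.

Table I compares the optimal upload counts with the guarantee for uniform sampling. By Lemma 1, uniform sampling with all rates equal to $\max\{2,\,1+\max_j\sqrt{L_j}\}$ uses $O\bigl(N(1+\max_j\sqrt{L_j})\log(2/\epsilon)\bigr)$ uploads.

**Table I. Uploads at accuracy $1/200$, up to logarithmic factors**

| Constants | Uniform sampling (upper bound) | Best polling | Best triggered |
|---|---|---|---|
| All equal to $N$ | $N^{3/2}$ | $N^{3/2}$ | $N^{3/2}$ |
| One equal to $N^2$, the rest 1 | $N^2$ | $N$ | $N$ |
| $L_j=(N/j)^2$ | $N^2$ | $N^{3/2}$ | $N$ |
| $\lfloor\sqrt N\rfloor$ equal to $N$, the rest 1 | $N^{3/2}$ | $N^{3/2}$ | $N$ |

The second row shows that receiver-side learning can recover the whole benefit of importance sampling. The last row shows that it can recover none of it. In that row, no polling rule beats uniform sampling by more than a constant factor in the worst case, while sender-side tests save a factor of order $\sqrt N$. No logarithmic factor is hidden in that row.

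### B. Finite Sums with Known Total Smoothness

**Corollary 1.** *Under Assumptions 1–3, suppose only $\sum_jL_j\le L$ is known, where $L\ge1$. The worst-case number of oracle calls for accuracy $1/200$, over all dimensions, is*
$$NL^{1/3}+\sqrt{NL}$$
*up to factors polylogarithmic in $N+L$.*

*Proof.* We have $h^3\le L$ and $A\le N+\sqrt{NL}$, so Theorem 2 gives the upper bound.

For the lower bound, the list $L_j=L/N$ gives $\Omega(N+\sqrt{NL})$. Next take $k=\min\{N,\lfloor(L/2)^{1/3}\rfloor\}$ constants equal to $k^2$, and the rest equal to $L/(2N)$. This list has $h\ge k$ and gives $\Omega(N(1+k))$. That is $\Omega(NL^{1/3})$ unless $k=N$, in which case $NL^{1/3}\le\sqrt{NL}$. ∎

At $L=N$, not knowing the individual constants thus raises the complexity from $N$ to $N^{4/3}$, up to logarithmic factors.

### C. Total Cost of the System

Following [1], charge $C_{\rm cmm}$ per transmitted vector and $C_{\rm cmp}$ per oracle call, and let each message cost at least $C_{\rm cmm}$. At accuracy $1/200$, the optimal worst-case cost of polling is
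$$(C_{\rm cmm}+C_{\rm cmp})(A+Nh)$$
up to logarithmic factors. Algorithm 2 attains it for every ratio of the two prices, using only point-to-point messages.

Every admissible triggered scheme has worst-case cost $\Omega\bigl(C_{\rm cmm}A+C_{\rm cmp}(A+Nh)\bigr)$. Algorithm 1 attains the communication term if a broadcast is charged once. It pays for this in computation, since its guarantee is $O(NA\log(2/\epsilon))$ oracle calls.

## VI. Conclusion

On a star with oracle access to the losses and unknown smoothness constants, the worst-case number of uploads is $A+Nh$ when the receiver selects its neighbors and $A$ when the senders may decide, up to logarithmic factors. The extra term is a search cost. About $h$ important neighbors can be hidden so that each becomes recognizable only after the previous one has been found.

Several questions remain open. We do not know whether one triggered scheme can attain both $A$ uploads and $A+Nh$ oracle calls up to logarithmic factors. The logarithms in Theorem 2 have not been optimized, and general graphs are not treated. Finally, the separation depends on oracle access. If the neighbors can report their constants $L_j$, Lemma 1 removes the term $Nh$. It would be interesting to find a corresponding law when the neighbors know their losses completely but their messages are short.
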